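**Research Article**

Claude

*Autonomous unpublished manuscript*

# Convergence of a General Composite Iterative Method beyond the Contraction Range

We study the general composite iterative method for a countable family of nonexpansive mappings in Hilbert spaces, without the usual smallness condition on the viscosity term $f$. The operators $F$ and $f$ are Lipschitzian, $\mu F-\gamma f$ is strongly monotone, and the parameters satisfy standard control conditions. The family has summable variation of linear growth, and its common fixed points exist and are the fixed points of its limit. For strongly monotone $F$, we find a sharp threshold for $\beta_n/\alpha_n$ above which the method converges strongly. We then give a necessary and sufficient condition on the parameters for strong convergence for all such data in all Hilbert spaces.

## 1. Introduction and Main Results

Throughout, $H$ denotes a real Hilbert space. A mapping $F:H\to H$ is $L_F$-Lipschitzian if $\|Fx-Fy\|\le L_F\|x-y\|$ for all $x,y$. It is nonexpansive if one can take $L_F=1$, and a contraction if one can take $L_F<1$. It is $\eta$-strongly monotone, where $\eta>0$, if
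$$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad x,y\in H.$$
We write $\operatorname{Fix}(T)$ for the set of fixed points of $T$, which is closed and convex when $T$ is nonexpansive.

The viscosity method of Moudafi [1] and the hybrid steepest descent method of Yamada [2] select a particular fixed point of a nonexpansive mapping. Following Marino and Xu [3], Tian [4] merged them into
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)Tx_n,\tag{1.1}$$
with $\mu,\gamma>0$. Jung [5] added a second, averaging step to the viscosity method. Aoyama et al. [6] worked with a sequence of nonexpansive mappings $T_n$ such that
$$\sum_{n=1}^\infty\sup_{z\in B}\|T_{n+1}z-T_nz\|<\infty\quad\text{for every bounded }B,\tag{1.2}$$
and whose pointwise limit $T$ satisfies
$$K:=\operatorname{Fix}(T)=\bigcap_{n=1}^\infty\operatorname{Fix}(T_n)\ne\emptyset.\tag{1.3}$$
Wang [7] brought these ideas together in the scheme
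$$\begin{aligned}y_n&=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)T_nx_n,\\ x_{n+1}&=(1-\beta_n)y_n+\beta_nT_ny_n,\qquad n\ge1.\end{aligned}\tag{1.4}$$
With $A=\mu F-\gamma f$, its purpose is to find
$$q\in K\quad\text{such that}\quad\langle Aq,z-q\rangle\ge0\quad\text{for all }z\in K.\tag{1.5}$$

From now on, the $T_n:H\to H$ are nonexpansive and the parameters satisfy:

- (B1) $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$;
- (B2) $\beta_n\in[0,1]$ and $\limsup_n\beta_n<1$;
- (B3) $|\alpha_{n+1}-\alpha_n|\le o(\alpha_{n+1})+\sigma_n$, where $\sigma_n\ge0$ and $\sum_n\sigma_n<\infty$.

**Theorem 1.1** (see [7, Theorem 1.2]). *Assume (1.2), (1.3), (B1)–(B3), $\beta_n\in(0,1)$, and $\sum_n|\beta_{n+1}-\beta_n|<\infty$. Let $F$ be $L_F$-Lipschitzian and $\eta$-strongly monotone, and let $f$ be a contraction with constant $L_f$. If*
$$0<\mu<2\eta/L_F^2,\qquad\gamma L_f<\mu\left(\eta-\mu L_F^2/2\right)<1,$$
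*then every sequence generated by (1.4) converges strongly to the solution of (1.5).*

These hypotheses force
$$\gamma L_f<\mu\eta.\tag{1.6}$$
So do those of Ceng et al. [8], who admit Lipschitzian $f$, and those of the later composite scheme of Darvish and Vaezpour [9]. May and Bin Ali [10] treat the limiting case by passing to $F+\varepsilon I$. Sulaver [11] recently dispensed with variation conditions for a viscosity method based on $W$-mappings, but $f$ remains a contraction there.

Problem (1.5), however, has a unique solution as soon as $A$ is Lipschitzian and strongly monotone, however large $\gamma L_f$ is. The obstacle to convergence is that (1.4) evaluates $f$ at $x_n$ and $F$ at $T_nx_n$. One could avoid it by evaluating both at $T_nx_n$, which gives Yamada's step for $A$. Here we keep (1.4) as it stands. We show that its second step can take the place of (1.6), and we determine how large that step has to be.

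To obtain boundedness outside the range (1.6), we use the following form of (1.2):
$$\|T_{n+1}x-T_nx\|\le\varepsilon_n(1+\|x\|)\quad(x\in H),\qquad\sum_n\varepsilon_n<\infty.\tag{1.7}$$
It holds for a single mapping and for both constructions used in [7] to handle an arbitrary countable family with a common fixed point $z$. For the convex combinations of [6], $\|T_{n+1}x-T_nx\|$ is at most $\|x-z\|$ times the total change of the weights. For the $W$-mappings of [12], with weights $\xi_p\le c<1$, it is at most $2\xi_1\cdots\xi_{n+1}\|x-z\|$.

**Theorem 1.2.** *Assume (B1)–(B3). Let $\mu,\gamma,\eta>0$ and $|\nu|\le L_f$ satisfy $\gamma\nu<\mu\eta$, and put*
$$b_*=\frac{\gamma^2L_f^2-\mu^2\eta^2}{2(\mu\eta-\gamma\nu)}.$$

*(i) Assume (1.2) and (1.3). Let $F$ be Lipschitzian and $\eta$-strongly monotone, and let $f$ be $L_f$-Lipschitzian with*
$$\langle f(x)-f(y),x-y\rangle\le\nu\|x-y\|^2,\qquad x,y\in H.$$
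*If $\liminf_n\beta_n/\alpha_n>b_*$, then every bounded sequence generated by (1.4) converges strongly to the solution of (1.5). Boundedness holds for every $x_1$ if (1.6) or (1.7) is satisfied.*

*(ii) Suppose that $\limsup_n\beta_n/\alpha_n<b_*$, or that $\beta_n=b_*\alpha_n$ for large $n$ and $\sum_n\alpha_n^2<\infty$. Then in the Euclidean plane there are linear $F,f$ with the given constants, and rotations $T_n$ satisfying (1.3) and (1.7), such that (1.4) does not converge to the solution for any $x_1\ne0$.*

Under (1.6) one may take $\nu=L_f$. Then $b_*<0$, and the condition on $\beta_n/\alpha_n$ is void. Thus Theorem 1.2 contains Theorem 1.1. For an example outside (1.6), take $F=I$, $\mu=\gamma=1$, and any Lipschitzian $f$ with $-f$ monotone. The threshold is then $(L_f^2-1)/2$.

Our second theorem identifies the parameters that work for all $F$ and $f$ at once. An *interval* is a set $J=[l,l')$ of consecutive positive integers. We write
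$$\alpha(J)=\sum_{n\in J}\alpha_n,\qquad\beta(J)=\sum_{n\in J}\beta_n,$$
and call $\alpha(J)+\log(1+\beta(J))$ the *cost* of $J$. A *chain of length $N$* consists of adjacent intervals $J_p=[t_{p-1},t_p)$, $1\le p\le N$, each with $\alpha(J_p)\ge1$. Set
$$\Theta_N=\inf\sum_{p=1}^N\Big(\alpha(J_p)+\log\big(1+\beta(J_p)\big)\Big),$$
where the infimum is over all chains of length $N$.

**Theorem 1.3.** *Under (B1)–(B3), the following are equivalent.*

*(a) $\sup_N\Theta_N/N=\infty$.*

*(b) In every real Hilbert space, (1.4) converges strongly to the solution of (1.5), for every $x_1$, whenever $F$ and $f$ are Lipschitzian, $\mu F-\gamma f$ is strongly monotone, and $\{T_n\}$ satisfies (1.3) and (1.7).*

*(c) In $\ell^2$, with $F=I$, $\mu=\gamma=1$, and $x_1=0$, the sequence (1.4) is bounded whenever $f$ is a bounded skew-adjoint linear operator plus a constant and $\{T_n\}$ satisfies (1.3) and (1.7).*

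*If (a) holds and (1.7) is weakened to (1.2), the conclusion of (b) remains true for every bounded sequence generated by (1.4).*

In (b), neither $F$ nor $-f$ needs to be monotone. The next proposition illustrates (a). Its last part shows that large averages of $\beta_n/\alpha_n$ are not enough, although they do stabilize rotations.

**Proposition 1.4.**

*(1) Condition (a) holds if $\beta_n/\alpha_n\to\infty$, and fails if $\beta_n/\alpha_n$ is bounded.*

*(2) It holds if $\alpha_n=1/(n+1)$, $\beta_n=1/2$ when $n$ is a square, and $\beta_n=0$ otherwise.*

*(3) Let $\alpha_n=1/(n+1)$ and $\beta_n=2^{v(p)}\alpha_n$ for $4^p\le n<4^{p+1}$, where $2^{v(p)}$ is the largest power of $2$ dividing $p$, and $v(0)=0$. Then (a) fails, although $\beta(J)/\alpha(J)\to\infty$ uniformly as $\alpha(J)\to\infty$. For these parameters, (1.4) is bounded when $H=\mathbb C$, $F=I$, $\mu=\gamma=1$, $f(z)=i\kappa z+c$ with $\kappa$ real, and $\{T_n\}$ is a convergent sequence of rotations about $0$.*

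## 2. Proof of the Main Results

We begin with two standard facts.

**Lemma 2.1** (see [2]). *If $K$ is nonempty, closed, and convex, and $A$ is Lipschitzian and strongly monotone, then (1.5) has exactly one solution.*

**Lemma 2.2.** *Let $Y$ be $c$-Lipschitzian with $c\ge1$, let $\beta\in[0,1]$, and put $z=(1-\beta)y+\beta Yy$. Then $\|Yz-z\|\le c\|Yy-y\|$.*

*Proof.* We have $\|Yz-z\|\le\|Yz-Yy\|+\|Yy-z\|\le(c\beta+1-\beta)\|Yy-y\|$. $\square$

The next lemma is used for the necessity of (a). It passes an oscillation from one frequency to a multiple of that frequency. Complex spaces are always regarded as real Hilbert spaces.

**Lemma 2.3.** *Let $|\lambda|=1$, let $k\ge1$ and $P\ge2$ be integers, and put $\psi_k(re^{it})=re^{ikt}/k$ for $r\ge0$. On $\mathbb C^2$ define $U(v,v')=(\lambda v,\lambda^kv')$ and*
$$V(v,v')=U\Big(\big(1-\tfrac1P\big)(v,v')+\tfrac1P\big(0,\psi_k(v)\big)\Big).$$
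*Then $V$ is nonexpansive, $\|Vx-Ux\|\le2\|x\|/P$, and the second coordinate of $V^P(v,0)$ has modulus at least $|v|/(ek)$.*

*Proof.* The identity $|re^{it}-r'e^{it'}|^2=(r-r')^2+rr'|e^{it}-e^{it'}|^2$ and the inequality $|e^{ikt}-e^{ikt'}|\le k|e^{it}-e^{it'}|$ show that $\psi_k$ is nonexpansive. This gives the first two assertions. Since $\psi_k(s\lambda v)=s\lambda^k\psi_k(v)$ for $s\ge0$, induction yields
$$V^n(v,0)=\Big(\lambda^n\big(1-\tfrac1P\big)^nv,\ \lambda^{kn}\tfrac nP\big(1-\tfrac1P\big)^{n-1}\psi_k(v)\Big).$$
Finally, $(1-1/P)^{P-1}\ge1/e$. $\square$

### Proof of Theorem 1.2(i) and of the sufficiency of (a) in Theorem 1.3

In both settings, $A$ is $m$-strongly monotone for some $m>0$. Put $L=\mu L_F+\gamma L_f\ge m$, and fix $\bar\beta<1$ with $\beta_n\le\bar\beta$ for large $n$. By Lemma 2.1 and a translation, we may assume that $q=0$. Then $T_n0=0$, and $a=A0$ satisfies $\langle a,z\rangle\ge0$ on $K$. There are six steps, of which the first three serve both theorems.

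*Step 1. Basic estimates.* Put
$$u_n=T_nx_n,\qquad g_n=\mu Fu_n-\gamma f(x_n),$$
$$r_n=\|x_n-u_n\|,\qquad s_n=\|y_n-T_ny_n\|,\qquad D_n=\beta_n(1-\beta_n)s_n^2.$$
Thus $y_n=u_n-\alpha_ng_n$, $\|u_n\|\le\|x_n\|$, $r_n\le2\|x_n\|$, and $\|g_n\|\le\|a\|+L\|x_n\|$. Expanding the convex combination in (1.4) gives $\|x_{n+1}\|^2\le\|y_n\|^2-D_n$. Hence
$$\|x_{n+1}\|^2+D_n\le\|u_n\|^2-2\alpha_n\langle g_n-a,u_n\rangle+\zeta_n,\tag{2.1}$$
where $\zeta_n=-2\alpha_n\langle a,u_n\rangle+\alpha_n^2\|g_n\|^2$. Since $g_n=Au_n+\gamma(f(u_n)-f(x_n))$, it follows for large $n$ that
$$\|x_{n+1}\|^2+D_n\le(1-2m\alpha_n)\|x_n\|^2+2L\alpha_nr_n\|x_n\|+\zeta_n.\tag{2.2}$$

If (1.6) holds in Theorem 1.2, then for some $c>0$ and all large $n$,
$$\begin{aligned}\|x_{n+1}\|&\le\Big(\sqrt{1-2\alpha_n\mu\eta+\alpha_n^2\mu^2L_F^2}+\alpha_n\gamma L_f\Big)\|x_n\|+\alpha_n\|a\|\\&\le(1-c\alpha_n)\|x_n\|+\alpha_n\|a\|,\end{aligned}$$
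so $\{x_n\}$ is bounded. Therefore, in every case under consideration, either (1.7) holds, or (1.2) holds and $\{x_n\}$ is bounded. In both cases there are summable $\varepsilon_n\ge0$ with
$$\|T_{n+1}x_{n+1}-T_nx_{n+1}\|\le\varepsilon_n(1+\|x_{n+1}\|).\tag{2.3}$$
We shall deduce that $x_n\to0$, which also proves the remaining boundedness assertion.

*Step 2. Localization.* Suppose that $x_n\not\to0$. We choose $n_j\to\infty$, with $R_j=\|x_{n_j}\|$, as follows. If $\{x_n\}$ is bounded, we require $R_j\to\limsup_n\|x_n\|>0$. Otherwise we require $R_j=\max_{n\le n_j}\|x_n\|\to\infty$.

Fix $S\ge1$, to be specified later. Let $W_j=[l_j,n_j)$ be the shortest interval with this right endpoint and $\alpha(W_j)\ge S$. Then $l_j\to\infty$, $\alpha(W_j)\le2S$, and for large $j$,
$$\|x_n\|\le2R_j\qquad(l_j\le n\le n_j).$$
Below, $O(\cdot)$ and $o(\cdot)$ refer to $j\to\infty$ with $S$ fixed, and they are uniform over these indices and over subintervals of $W_j$. In particular, $\|g_n\|$ and $\|y_n\|$ are $O(R_j)$.

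Put $\omega_n=|\alpha_{n+1}-\alpha_n|+\varepsilon_n$. By (B1) and (B3),
$$\sum_{n\in W_j}(\alpha_n^2+\omega_n)\to0.\tag{2.4}$$
Lemma 2.2, applied to $T_n$, and (2.3) give
$$r_{n+1}\le s_n+O(\omega_nR_j),\qquad n\in W_j.\tag{2.5}$$

*Step 3. Removal of the terms $\zeta_n$.* We claim that
$$\sum_{n\in J}\zeta_n\le o(R_j^2)\quad\text{for intervals }J\subset W_j.\tag{2.6}$$
If $R_j\to\infty$, the sum is $O(R_j)+o(R_j^2)$, as required. For bounded $\{x_n\}$, we adapt the argument of Baillon's ergodic theorem [13].

If (2.6) fails, then along a subsequence there are intervals $J_j\subset W_j$ with $\sum_{n\in J_j}\alpha_n\langle a,u_n\rangle\le-c<0$. In particular, $\alpha(J_j)$ is bounded away from $0$. Write
$$M_j(v_n)=\alpha(J_j)^{-1}\sum_{n\in J_j}\alpha_nv_n.$$
Summing (2.2) gives $\sum_{n\in J_j}D_n=O(1)$, so $M_j(D_n)\to0$. As $\|x_{n+1}-y_n\|^2\le D_n/(1-\bar\beta)$, we obtain $M_j(\|x_{n+1}-u_n\|)\to0$. Summation by parts and (2.4) give $M_j(v_{n+1}-v_n)\to0$ for every bounded real sequence $\{v_n\}$. Consequently,
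$$M_j\big(\varphi(u_n)-\varphi(x_n)\big)\to0$$
whenever $\varphi:H\to\mathbb R$ is Lipschitzian on bounded sets.

Pass to a subsequence with $M_j(x_n)\rightharpoonup z$. Since $\|u_n-Tz\|\le\|x_n-z\|+\|T_nz-Tz\|$, we have
$$\|z-Tz\|^2=\lim_jM_j\big(\|x_n-Tz\|^2-\|x_n-z\|^2\big)\le0.$$
Hence $z\in K$ and $M_j(\langle a,u_n\rangle)\to\langle a,z\rangle\ge0$. This contradiction proves (2.6).

For $l_j\le n\le n_j$, define
$$\xi_n=\max_{n\le p\le n_j}\sum_{t=n}^{p-1}\zeta_t,\qquad X_n=\|x_n\|^2+\xi_n,$$
suppressing the dependence on $j$. Then $0\le\xi_n\le o(R_j^2)$ and $X_{n_j}=R_j^2$. For $n\in W_j$ we have $\zeta_n+\xi_{n+1}\le\xi_n$, so (2.2) gives
$$X_{n+1}+D_n\le X_n-2m\alpha_n\|x_n\|^2+2L\alpha_nr_n\|x_n\|\le e^{4L\alpha_n}X_n.\tag{2.7}$$
It follows that $X_n\ge e^{-8LS}R_j^2$, and hence $X_n=(1+o(1))\|x_n\|^2$. In particular, for large $j$,
$$e^{-8LS}R_j^2\le X_n\le2\|x_n\|^2\le8R_j^2\qquad(l_j\le n\le n_j).\tag{2.8}$$

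*Step 4. Conclusion of Theorem 1.2(i).* If $b_*<0$, put $b=0$. Otherwise choose $b$ with $b_*<b<\liminf_n\beta_n/\alpha_n$. By (B1) and (B2), $\beta_n(1-\beta_n)\ge b\alpha_n$ for large $n$.

The mapping $\gamma f+bI$ is Lipschitzian with constant
$$\Lambda=\sqrt{\gamma^2L_f^2+2b\gamma\nu+b^2},$$
and $b>b_*$ means precisely that $\delta:=\mu\eta+b-\Lambda>0$. Adding and subtracting $bx_n$, we find
$$\begin{aligned}2\langle g_n-a,u_n\rangle&\ge2\mu\eta\|u_n\|^2-2\Lambda\|x_n\|\|u_n\|+2b\langle x_n,u_n\rangle\\&\ge2\mu\eta\|u_n\|^2+(b-\Lambda)\big(\|x_n\|^2+\|u_n\|^2\big)-br_n^2.\end{aligned}$$
Insert this into (2.1). For large $n$, the resulting coefficient of $\|u_n\|^2$ is positive, so $\|u_n\|$ may be replaced by $\|x_n\|$. This gives
$$X_{n+1}+D_n\le X_n-2\delta\alpha_n\|x_n\|^2+b\alpha_nr_n^2.$$
By (2.5), $b\alpha_{n+1}r_{n+1}^2\le D_n+O(\omega_nR_j^2)$. Thus the quantities
$$E_n=X_n+b\alpha_nr_n^2=(1+o(1))\|x_n\|^2$$
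satisfy
$$E_{n+1}\le(1-\delta\alpha_n)E_n+O(\omega_nR_j^2),\qquad n\in W_j.$$
By (2.4), $R_j^2\le E_{n_j}\le8e^{-\delta S}R_j^2+o(R_j^2)$. Taking $S\ge3/\delta$ gives a contradiction, which proves Theorem 1.2(i).

*Step 5. A large residual limits the preceding sum of the $\beta_n$.* We turn to Theorem 1.3. Put $\epsilon=m/(2L)$, and call $n\in W_j$ *bad* if $r_n\ge\epsilon\|x_n\|$. We show that, for large $j$, every interval $J=[l,l')\subset W_j$ with $l'$ bad satisfies
$$\beta(J)<\Gamma:=\frac{16\,e^{8L\alpha(J)}}{(1-\bar\beta)\epsilon^2}\,\frac{X_l}{X_{l'}}.\tag{2.9}$$
Note that $1\le\Gamma=O(1)$, by (2.7) and (2.8).

The mapping $Y_nx=T_nx-\alpha_n(\mu FT_nx-\gamma f(x))$ is $(1+L\alpha_n)$-Lipschitzian, and $y_n=Y_nx_n$. Put
$$\rho_n=\|Y_nx_n-x_n\|=r_n+o(R_j).$$
The point $z=(1-\beta_n)y_n+\beta_nY_ny_n$ is within $O(\alpha_n\beta_nR_j)$ of $x_{n+1}$. Lemma 2.2 gives $\|Y_nz-z\|\le(1+L\alpha_n)^2\rho_n$. By (2.3), we also have $\|Y_{n+1}x_{n+1}-Y_nx_{n+1}\|=O(\omega_nR_j)$. Hence
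$$\rho_{n+1}\le e^{2L\alpha_n}\rho_n+O\big((\alpha_n\beta_n+\omega_n)R_j\big).\tag{2.10}$$

Suppose that $\beta(J)\ge\Gamma$. Choose a final segment $J'$ of $J$ with $\Gamma\le\beta(J')\le\Gamma+1$. Then $\sum_{n\in J'}\alpha_n\beta_n=o(1)$. Iterating (2.10) up to $l'$ and using (2.4), (2.5), and (2.8), we get, for every $n\in J'$,
$$s_n\ge e^{-2L\alpha(J)}r_{l'}-o(R_j)\ge\frac\epsilon2e^{-2L\alpha(J)}\|x_{l'}\|.$$
Therefore
$$\sum_{n\in J}D_n\ge(1-\bar\beta)\,\Gamma\,\frac{\epsilon^2}8e^{-4L\alpha(J)}X_{l'}=2e^{4L\alpha(J)}X_l.$$
But iteration of (2.7) gives $\sum_{n\in J}D_n\le e^{4L\alpha(J)}X_l$. This contradiction proves (2.9).

If in addition $\alpha(J)\ge1$, then $1+\beta(J)\le2\Gamma$ yields
$$\log(1+\beta(J))\le C_1\alpha(J)+\log\frac{X_l}{X_{l'}},\qquad C_1=8L+\log\frac{32}{(1-\bar\beta)\epsilon^2}.\tag{2.11}$$
The constant $C_1$ does not depend on $S$.

*Step 6. Conclusion under (a).* Put $C_0=2+(16L+6)/m$. Choose $N$ with
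$$\Theta_N>(5+2C_1+8L)C_0N,$$
and take $S=C_0N$.

Let $t_0$ be the first bad index. As long as possible, let $t_p$ be the first bad index after $t_{p-1}$ with $\alpha([t_{p-1},t_p))\ge1$. If $t_N$ existed, we could sum (2.11) over the resulting chain. The logarithms of the $X_{t_p}$ telescope, and (2.8) would give
$$\Theta_N\le2(1+C_1)S+\log\big(8e^{8LS}\big)\le(5+2C_1+8L)S,$$
contrary to the choice of $N$. So the bad indices are covered by at most $N$ intervals $J$, each with $\alpha(J)<2$.

If $n\in W_j$ is not bad, then (2.7) and (2.8) give $X_{n+1}\le e^{-m\alpha_n/2}X_n$. At bad indices we use $X_{n+1}\le e^{4L\alpha_n}X_n$. Consequently,
$$R_j^2=X_{n_j}\le8R_j^2\exp\Big(-\frac m2(S-2N)+8LN\Big)=8e^{-3N}R_j^2<R_j^2.$$
This contradiction proves (a)$\Rightarrow$(b) and the last assertion of Theorem 1.3. $\square$

### Proof of Theorem 1.2(ii)

Either hypothesis implies $b_*\ge0$ and $\beta_n=O(\alpha_n)$. On $\mathbb C$, take $F=\eta I$ and $\gamma f(z)=wz$, where
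$$w=\gamma\Big(\nu+i\sqrt{L_f^2-\nu^2}\Big)\ne0.$$
Then $|w+b_*|=\mu\eta+b_*$. The number $\lambda=(w+b_*)/(\mu\eta+b_*)$ satisfies
$$|\lambda|=1,\qquad\operatorname{Re}\lambda<1,\qquad\operatorname{Re}(w\bar\lambda)=\mu\eta+b_*(1-\operatorname{Re}\lambda).$$
With $T_nz=\lambda z$, the scheme becomes $x_{n+1}=\pi_nx_n$, where
$$\pi_n=(1-\beta_n+\beta_n\lambda)\big((1-\alpha_n\mu\eta)\lambda+\alpha_nw\big).$$
For large $n$,
$$\log|\pi_n|=(b_*\alpha_n-\beta_n)(1-\operatorname{Re}\lambda)+O(\alpha_n^2).$$
At the finitely many indices where $\pi_n=0$, replace $T_n$ by a rotation for which the multiplier is nonzero. Conditions (1.3) and (1.7) hold with $K=\{0\}$. For $x_1\ne0$, the modulus $|x_n|$ tends to infinity under the first hypothesis, and to a positive limit under the second. $\square$

### Completion of the proof of Theorem 1.3

The operator $I-f$ in (c) is $1$-strongly monotone, so (b) implies (c). It remains to disprove (c) when $\Theta:=\sup_N\Theta_N/N<\infty$. Put
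$$C=4(\Theta+1),\qquad\kappa=8(3e^C+4C+11).$$

Given $d\in(0,1)$, we first construct a finite-dimensional complex space, a vector $c$ of norm $d$, and nonexpansive mappings $T_n$ fixing $0$, with these properties:

- $T_n$ is eventually equal to a unitary operator $U$ with $\operatorname{Fix}(U)=\{0\}$;
- $\sum_n\sup_{x\ne0}\|T_{n+1}x-T_nx\|/\|x\|\le d$;
- the sequence (1.4) with $F=I$, $\mu=\gamma=1$, $f(x)=i\kappa x+c$, and $x_1=0$ satisfies $\sup_n\|x_n\|\ge1/d$.

An oscillation will be amplified at a high frequency where the sum of the $\beta_n$ is moderate, and stored at a low frequency elsewhere. Put $k_0=\lceil6/d\rceil$. Choose $N$ such that
$$\frac{d\,e^N}{2(1+\kappa)k_0}\ge\frac1d,\tag{2.12}$$
and put $P=\lceil16N/d\rceil$.

*Step 1. Choice of intervals.* There are chains of length $2N$ and total cost at most $CN$ that begin arbitrarily late. Indeed, for every positive integer $s$, some chain of length $4sN$ has cost at most $sCN$. Split it into $2s$ chains of length $2N$, and take the cheapest of the last $s$.

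Such a chain contains $N$ intervals $Q_1,\dots,Q_N$, listed in increasing order, each of cost at most $C$. Thus $\alpha(Q_p)\ge1$ and $\beta(Q_p)\le e^C$. For $1\le p<N$, let $I_p$ be the smallest interval containing $Q_p\cup Q_{p+1}$, and put $k_p=\lceil1+\beta(I_p)\rceil$. Each interval of the chain lies in at most two of the $I_p$. Since $1+s+t\le(1+s)(1+t)$ for $s,t\ge0$, we get
$$k_1\cdots k_{N-1}\le2^Ne^{2CN}.\tag{2.13}$$

If the chain is late enough, each $Q_p$ splits into three consecutive intervals, on each of which the $\alpha_n$ sum to at least $1/4$. The number of indices in each part tends to infinity as the chain moves later, while $\beta(Q_p)\le e^C$. We can therefore choose intervals $Q_p^-$ in the first part and $Q_p^+$ in the third part, each with exactly $P$ indices, so that
$$\max_{p,\pm}\big(\alpha(Q_p^\pm)+\beta(Q_p^\pm)\big)\to0\quad\text{as the chain moves later}.\tag{2.14}$$

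*Step 2. Definition of the mappings.* Label the coordinates of $\mathbb C^{2N}$ as $z_0,w_1,z_1,\dots,z_{N-1},w_N$. Let $c$ have $z_0$-coordinate $d$ and all other coordinates $0$. Define angles backwards by
$$\theta_N=\frac\pi2,\qquad\phi_p=\frac{\theta_{p+1}}{k_p}\quad(0\le p<N),\qquad\theta_p=\frac\pi2+\frac{\phi_p}4\quad(1\le p<N).$$
Then $\theta_p\in[\pi/2,2\pi/3]$ and $0<\phi_p\le2\pi/(3k_p)$. Moreover,
$$(e^{i\phi_{p-1}})^{k_{p-1}}=e^{i\theta_p},\qquad(e^{i\theta_p})^4=e^{i\phi_p}.$$
Let $U$ multiply $z_p$ by $e^{i\phi_p}$ and $w_p$ by $e^{i\theta_p}$. We take $T_n=U$, with the following modifications.

- Before $Q_1^-$, the multiplier of $z_0$ is $1$.
- On $Q_p^-$, the pair $(z_{p-1},w_p)$ is acted on by the mapping $V$ of Lemma 2.3, with $\lambda=e^{i\phi_{p-1}}$ and $k=k_{p-1}$.
- On $Q_p^+$, for $p<N$, the pair $(w_p,z_p)$ is acted on by $V$, with $\lambda=e^{i\theta_p}$ and $k=4$.

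We call the last two kinds of intervals *transfers*. There are fewer than $2N$ of them, and $T_n$ is constant on each. Lemma 2.3 therefore gives
$$\sum_n\sup_{x\ne0}\frac{\|T_{n+1}x-T_nx\|}{\|x\|}\le\phi_0+\frac{8N}P\le d.$$

*Step 3. Effect of a transfer.* Before $Q_1^-$, the coordinate $z_0$ follows the recursion
$$z\mapsto(1-\alpha_n+i\kappa\alpha_n)z+\alpha_nd.$$
This recursion does not depend on the chain, and by (B1) it converges to $d/(1-i\kappa)$. For a late chain, we thus have $|z_0|\ge d/(2(1+\kappa))$ at the start of $Q_1^-$. Every other coordinate is zero until the transfer into it begins.

During a transfer $J$, the pair concerned evolves independently of the other coordinates, starting from some $(v,0)$. Use the same letters for the components of $x_n,y_n$ in this pair, and let $c'$ be the component of $c$. Then
$$\|y_n-Vx_n\|\le\alpha_n\big((1+\kappa)\|x_n\|+\|c'\|\big),\qquad\|x_{n+1}-y_n\|\le2\beta_n\|y_n\|,$$
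and $\|x_{n+1}\|\le\|y_n\|$. Here $c'=0$ except in the first transfer, where $\|c'\|\le2(1+\kappa)|v|$.

If $\alpha(J)\le1$, these components stay bounded by a multiple of $|v|$ depending only on $\kappa$. As $V$ is nonexpansive, the final pair differs from $V^P(v,0)$ by at most $C_\kappa(\alpha(J)+\beta(J))|v|$, where $C_\kappa$ depends only on $\kappa$. By (2.13), the integers $k$ involved are bounded independently of the chain. Hence, by (2.14) and Lemma 2.3, if the chain is late enough, every transfer ends with a receiving coordinate of modulus at least
$$|v|/(3k).\tag{2.15}$$

*Step 4. Growth between transfers.* When $T_n=U$, a coordinate other than $z_0$ with multiplier $\lambda=e^{i\theta}$ is multiplied in (1.4) by
$$(1-\beta_n+\beta_n\lambda)\big((1-\alpha_n)\lambda+i\kappa\alpha_n\big).$$
We have $|1-\lambda|^2\le3$ and
$$|1-\beta_n+\beta_n\lambda|^2=1-\beta_n(1-\beta_n)|1-\lambda|^2.$$
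Also $1-t\ge e^{-2t}$ on $[0,3/4]$. So the modulus of the factor is at least
$$\exp\big(-\beta_n|1-\lambda|^2\big)\,(1-\alpha_n+\kappa\alpha_n\sin\theta).$$

For $w_p$ we have $\sin\theta_p\ge\sqrt3/2$, so the last bracket is at least $e^{\kappa\alpha_n/2}$ for large $n$. Between $Q_p^-$ and $Q_p^+$, the modulus of $w_p$ is therefore multiplied by at least $\exp(\kappa/8-3e^C)$.

For $z_p$ with $1\le p<N$, we have $|1-\lambda|^2\le5/k_p^2$ and $\beta(I_p)\le k_p$. Over the interval $J$ between $Q_p^+$ and $Q_{p+1}^-$, its modulus is multiplied by at least $e^{-5-2\alpha(J)}$. These intervals are disjoint and lie in the chain, so their values $\alpha(J)$ sum to at most $CN$.

Combine these bounds with (2.13) and (2.15). At the start of $Q_N^+$,
$$|w_N|\ge\frac d{2(1+\kappa)}\cdot\frac{3^{-N}12^{-N}}{k_0\,2^Ne^{2CN}}\cdot e^{-5N-2CN}\cdot e^{N(\kappa/8-3e^C)}\ge\frac{d\,e^N}{2(1+\kappa)k_0},$$
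because $72<e^5$. By (2.12), this is at least $1/d$, and the finite-dimensional construction is complete.

*Step 5. Direct sum.* Carry out the construction for $d=2^{-j}$, $j\ge1$, noting that $\kappa$ does not depend on $d$. Take the Hilbert direct sums of the spaces, of the vectors $c$, and of the mappings $T_n$. The resulting space is isometric to $\ell^2$. The resulting $T_n$ are nonexpansive, fix $0$, and satisfy (1.7). Their limit is the direct sum of the operators $U$, so (1.3) holds with $K=\{0\}$.

Multiplication by $i\kappa$ is skew-adjoint, so $f(x)=i\kappa x+c$ has the form required in (c). The scheme acts separately on the summands. Hence $\sup_n\|x_n\|\ge2^j$ for every $j$, and (c) fails. $\square$

### Proof of Proposition 1.4

The $p$th interval of a chain begins at an index at least $p$. So (a) holds whenever $\beta(J)\to\infty$ as $\min J\to\infty$ subject to $\alpha(J)\ge1$. This applies if $\beta_n/\alpha_n\to\infty$. It also applies in (2), where $\alpha([l,l'))\ge1$ forces $l'\ge el$. If $\beta_n/\alpha_n$ is bounded, then intervals with $1\le\alpha(J)<2$ have bounded cost, and (a) fails.

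In (3), the intervals $J_p=[4^p,4^{p+1})$, $p\ge1$, satisfy $1\le\alpha(J_p)\le2$ and have cost at most $4+v(p)$. Since $\sum_{p\le N}v(p)\le N$, we get $\Theta_N\le5N$. On the other hand, the sum of $2^{v(p)}$ over any $2^s$ consecutive positive integers is at least $s2^{s-1}$. This proves the assertion about $\beta(J)/\alpha(J)$.

Finally, let $T_nz=\lambda_nz$ with $|\lambda_n|=1$ and $\lambda_n\to\lambda$. Then $x_{n+1}=\pi_nx_n+O(\alpha_n)$, where
$$|\pi_n|\le\exp\Big(-\alpha_n+|\kappa|\alpha_n|1-\lambda_n|-\tfrac12\beta_n(1-\beta_n)|1-\lambda_n|^2+O(\alpha_n^2)\Big).$$
If $\lambda=1$, the second term in the exponent is $o(\alpha_n)$. If $\lambda\ne1$, the sum of the third term outweighs that of the second on every late interval with $\alpha(J)$ large. In both cases $\prod_{n\in J}|\pi_n|=O(e^{-\alpha(J)/2})$ uniformly in $J$, so $\{x_n\}$ is bounded. $\square$
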